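# A Short Convergence Proof for an Iterative Method for Equilibrium Problems and Relaxed Cocoercive Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li stated a strong convergence theorem for an iteration that seeks a common solution of an equilibrium problem, a variational inequality, and finitely many nonexpansive fixed point problems. The operator in the variational inequality is relaxed $(u,v)$-cocoercive and $\mu$-Lipschitzian, a common solution is assumed to exist, and the step sizes lie in $[a,b]\subset[0,\tau]$, where $\tau=2(v-u\mu^2)/\mu^2$. We prove the theorem for $0<a\le b<\tau$ from a single scalar recursion, and most of the original conditions on the parameters turn out to be unnecessary. We also show that the printed statement is false when $a=0$ or $b=\tau$. The proof therefore covers every step-size interval for which the statement is true.

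## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A bifunction $F:C\times C\to\mathbb R$ and a mapping $A:C\to H$ determine an equilibrium problem and a variational inequality, with solution sets

$$
\begin{aligned}
\mathrm{EP}(F)&=\{x\in C: F(x,y)\ge0\ \text{ for all } y\in C\},\\
\mathrm{VI}(C,A)&=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{ for all } y\in C\}.
\end{aligned}\tag{1.1}
$$

For background on equilibrium problems, see [1, 2]. Given $u,v,\mu>0$, we consider mappings $A$ that are relaxed $(u,v)$-cocoercive and $\mu$-Lipschitzian, meaning that for $x,y\in C$,

$$
\langle Ax-Ay,x-y\rangle\ge -u\|Ax-Ay\|^2+v\|x-y\|^2,\qquad \|Ax-Ay\|\le\mu\|x-y\|.\tag{1.2}
$$

We write $\tau=2(v-u\mu^2)/\mu^2$.

Let $T_1,\dots,T_N:C\to C$ be nonexpansive, and let $\lambda_{n,i}\in[0,1]$. The associated $W$-mappings $W_n:C\to C$ are given by

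$$
U_{n,0}=I,\qquad U_{n,i}=\lambda_{n,i}T_iU_{n,i-1}+(1-\lambda_{n,i})I\quad(1\le i\le N),\qquad W_n=U_{n,N}.\tag{1.3}
$$

The set of common solutions is

$$
C_0=\bigcap_{i=1}^N\operatorname{Fix}(T_i)\cap\mathrm{VI}(C,A)\cap\mathrm{EP}(F).
$$

For one nonexpansive mapping $S$, a contraction $f$, and a strongly positive bounded linear operator $B$, Marino and Xu [3] studied

$$
x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)Sx_n.\tag{1.4}
$$

Plubtieng and Punpaeng [4] added an equilibrium step to (1.4), and Colao, Marino, and Xu [5] extended the resulting method to $W$-mappings. In another direction, Takahashi and Toyoda [6] combined a nonexpansive mapping with the projection step $P_C(I-tA)$. Qin, Shang, and Zhou [7] used two such steps, with $A$ as in (1.2).

Li and Li [8] joined these constructions. Starting from $x_1\in H$, their method chooses $u_n\in C$ and then $y_n$ and $x_{n+1}$ so that

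$$
\begin{aligned}
&F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\
&y_n=b_nu_n+(1-b_n)W_nP_C(I-s_nA)u_n,\\
&x_{n+1}=\alpha_n\gamma f(W_nP_Cx_n)+\beta x_n+\big((1-\beta)I-\alpha_nB\big)W_nP_C(I-t_nA)y_n.
\end{aligned}\tag{1.5}
$$

The formula in [8] has $f(W_nx_n)$, which is defined only if $x_n\in C$. We have inserted $P_C$, which changes nothing when the original formula is defined.

Theorem 3.1 of [8] assumes (1.2), $C_0\ne\varnothing$, and conditions (A1)–(A4) of Section 2. It takes $f:C\to C$ to be an $\alpha$-contraction and $B$ to be strongly positive with coefficient $\bar\gamma$, where $0<\gamma<\bar\gamma/\alpha$. The parameters satisfy $\alpha_n,b_n,\beta\in(0,1)$, $\lambda_{n,i}\in(0,1]$, $r_n>0$, and

- (L1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (L2) $r_{n+1}-r_n\to0$ and $\liminf r_n>0$;
- (L3) $s_n,t_n\in[a,b]$ with $0\le a\le b\le\tau$, and $s_{n+1}-s_n\to0$, $t_{n+1}-t_n\to0$;
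- (L4) $\lambda_{n+1,i}-\lambda_{n,i}\to0$ for each $i$, and $b_{n+1}-b_n\to0$.

It asserts that $x_n$ converges strongly to a point $x^*\in C_0$ satisfying

$$
x^*=P_{C_0}(I-B+\gamma f)x^*,\quad\text{that is,}\quad\langle\gamma f(x^*)-Bx^*,x-x^*\rangle\le0\ \text{ for all }x\in C_0.\tag{1.6}
$$

The argument in [8] has six steps and uses Suzuki's lemma [9], weak compactness, maximal monotonicity, and Opial's property.

The closest simplifications known to us concern related schemes. Saeidi [10] observed that $P_C(I-tA)$ is a contraction for $0<t<\tau$, so that $\mathrm{VI}(C,A)$ is a singleton. Agarwal, Soori, and O'Regan [11, 12] shortened several convergence proofs as follows. They retain the original argument up to a limit of the form $\|Ax_n-Ap\|\to0$, and then apply $\|Ax-Ay\|\ge(v-u\mu^2)\|x-y\|$. Applied to (1.5), this shortcut would still retain Steps 1–3 of [8], that is, formulas (3.4)–(3.34) there. Those steps include the long estimate of successive differences and Suzuki's lemma.

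The aim of this paper is to remove those steps as well. We apply the contraction estimate directly to $\|x_n-p\|$ and treat all terms containing $\alpha_n$ as an error. For $0<a\le b<\tau$, this gives convergence with no preliminary proof of boundedness or asymptotic regularity. Of (L1)–(L4), only $\alpha_n\to0$ and the range of the step sizes are used.

The strict inequalities $0<a$ and $b<\tau$ are a necessary correction, since Proposition 3.3 refutes the printed theorem at both endpoints. They are also used tacitly in [8], where the passage from (3.32) to (3.33) needs $t_n(\tau-t_n)$ to stay away from zero.

The ingredients of our proof are known. Lemma 2.1 is the computation in [10], and Lemmas 2.2 and 2.3 are standard. Direct contraction estimates were used for projection methods without a viscosity term by Verma [13] and by Noor and Huang [14]. The stability of a contractive iteration under vanishing errors goes back to Ostrowski [15]. Our contribution is to show that these ideas give the whole convergence theorem for (1.5), and to determine the intervals $[a,b]$ for which it holds.

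## 2. Preliminaries

We use two elementary facts about $P_C$. It is nonexpansive, and a point $p\in C$ equals $P_Cz$ if and only if $\langle z-p,y-p\rangle\le0$ for all $y\in C$.

The conditions imposed on $F$ in [8] are the following:

- (A1) $F(x,x)=0$ on $C$;
- (A2) $F(x,y)+F(y,x)\le0$ on $C\times C$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$;
- (A4) each $F(x,\cdot)$ is convex and lower semicontinuous.

Together they guarantee that the point $u_n$ in (1.5) exists [1, 2]. Our proof applies to any sequences satisfying (1.5), and it uses only (A2).

**Lemma 2.1** (cf. [10]). *Let $A$ satisfy (1.2), and let $p\in\mathrm{VI}(C,A)$. For $x\in C$ and $t\ge0$,*

$$
\|P_C(I-tA)x-p\|^2\le\big(1-\mu^2t(\tau-t)\big)\|x-p\|^2.\tag{2.1}
$$

*Proof.* The characterization of $P_C$ gives $p=P_C(p-tAp)$. By (1.2), $2\langle Ax-Ap,x-p\rangle\ge\mu^2\tau\|x-p\|^2$. Hence

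$$
\|P_C(I-tA)x-p\|^2\le\|(x-p)-t(Ax-Ap)\|^2\le(1-t\mu^2\tau+t^2\mu^2)\|x-p\|^2.\qquad\square
$$

**Lemma 2.2.** *If $p\in\bigcap_i\operatorname{Fix}(T_i)$, then $\|W_nx-p\|\le\|x-p\|$ for all $x\in C$.*

*Proof.* Use induction on $i$ in the inequality

$$
\|U_{n,i}x-p\|\le\lambda_{n,i}\|U_{n,i-1}x-p\|+(1-\lambda_{n,i})\|x-p\|.\qquad\square
$$

**Lemma 2.3.** *Let $F$ satisfy (A2), let $p\in\mathrm{EP}(F)$, and let $u_n\in C$ satisfy the first line of (1.5) with $r_n>0$. Then $\|u_n-p\|\le\|x_n-p\|$.*

*Proof.* Taking $y=p$ gives

$$
\langle p-u_n,u_n-x_n\rangle\ge-r_nF(u_n,p)\ge r_nF(p,u_n)\ge0.
$$

Thus $\|u_n-p\|^2\le\langle u_n-p,x_n-p\rangle$, and the Cauchy–Schwarz inequality applies. $\square$

## 3. Strong Convergence Theorem

**Theorem 3.1.** *Let $A$ satisfy (1.2), let $F$ satisfy (A2), and let $W_n$ be given by (1.3). Suppose that $C_0\neq\varnothing$. Let $f:C\to H$ be $L$-Lipschitzian and $B$ a bounded linear operator on $H$. Let $\gamma\in\mathbb R$, $\beta\in[0,1)$, $b_n\in[0,1]$, $r_n>0$, and $\alpha_n\ge0$. Assume that*

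1. *$\alpha_n\to0$;*
2. *$s_n\in[0,\tau]$ and $t_n\in[a,b]$, where $0<a\le b<\tau$.*

*If $\{x_n\}$ is generated by (1.5), then $C_0$ consists of one point $x^*$, the sequence $\{x_n\}$ converges strongly to $x^*$, and (1.6) holds.*

*Proof.* Fix any $p\in C_0$, and set

$$
d_n=\|x_n-p\|,\qquad w_n=W_nP_C(I-t_nA)y_n.
$$

Choose $q\in(0,1)$ with $q^2\ge1-\mu^2a(\tau-b)$.

*Step 1. A recursion for $d_n$.* The factor in (2.1) is at most $1$ for $t=s_n$ and at most $q^2$ for $t=t_n$. Since $y_n\in C$, Lemmas 2.1–2.3 give

$$
\|y_n-p\|\le\|u_n-p\|\le d_n,\qquad\|w_n-p\|\le q\|y_n-p\|\le qd_n.\tag{3.1}
$$

The last line of (1.5) can be written as

$$
x_{n+1}-p=\beta(x_n-p)+(1-\beta)(w_n-p)+\alpha_n\big(\gamma f(W_nP_Cx_n)-Bw_n\big).\tag{3.2}
$$

Both $W_nP_Cx_n$ and $w_n$ are within $d_n$ of $p$. Therefore

$$
\|\gamma f(W_nP_Cx_n)-Bw_n\|\le\|\gamma f(p)-Bp\|+(|\gamma|L+\|B\|)d_n\le K(1+d_n)
$$

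for a constant $K$ independent of $n$. With $\eta=(1-\beta)(1-q)/2\in(0,1/2)$, we obtain

$$
d_{n+1}\le(1-2\eta)d_n+K\alpha_n(1+d_n).\tag{3.3}
$$

*Step 2. $d_n\to0$.* Let $0<\varepsilon<1$. For all large $n$ we have $K\alpha_n\le\varepsilon\eta$. Then (3.3) gives $d_{n+1}\le(1-\eta)d_n+\varepsilon\eta$, that is,

$$
d_{n+1}-\varepsilon\le(1-\eta)(d_n-\varepsilon).\tag{3.4}
$$

Iterating yields $\limsup d_n\le\varepsilon$. Hence $x_n\to p$.

Since $p\in C_0$ was arbitrary and limits are unique, $C_0=\{p\}$. Thus (1.6) holds with $x^*=p$. $\square$

The hypotheses of [8], with strict inequalities at the ends of the step-size interval, are a special case of those of Theorem 3.1. This gives the following.

**Corollary 3.2.** *Assume the hypotheses of [8, Theorem 3.1], as recalled in Section 1, with $0<a\le b<\tau$ in (L3). Then the sequence (1.5) converges strongly to a point $x^*\in C_0$ satisfying (1.6).*

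We next show that no other interval is admissible. Condition (L3) forces $v-u\mu^2\ge0$. If $C$ has more than one point, then (1.2) and the Cauchy–Schwarz inequality force $v-u\mu^2\le\mu$. So the next result covers all constants that can occur when $C$ is not a single point.

**Proposition 3.3.** *Let $u,v,\mu>0$ satisfy $0\le v-u\mu^2\le\mu$, and let $0\le a\le b\le\tau$. If $a=0$ or $b=\tau$, then there are data with these constants that satisfy all hypotheses of [8, Theorem 3.1], but for which $C_0=\{0\}$ and $x_n$ is a nonzero constant sequence.*

*Proof.* Take $H=C=\mathbb C$ with $\langle z,w\rangle=\operatorname{Re}(z\bar w)$. Put

$$
m=v-u\mu^2,\qquad\zeta=m+i\sqrt{\mu^2-m^2},\qquad Az=\zeta z.
$$

Then $|Az|=\mu|z|$ and $\langle Az,z\rangle=m|z|^2=-u|Az|^2+v|z|^2$. Thus (1.2) holds, and $\mathrm{VI}(C,A)=\{0\}$.

Choose $t\in\{0,\tau\}\cap[a,b]$ and set $\omega=1-t\zeta$. Then $|\omega|^2=1-\mu^2t(\tau-t)=1$, so $T_1z=\bar\omega z$ is nonexpansive. Take

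$$
N=1,\quad F\equiv0,\quad f\equiv1,\quad B=I,\quad\gamma=\bar\gamma=r_n=\lambda_{n,1}=1,
$$

$$
\alpha=\beta=b_n=\tfrac12,\quad\alpha_n=\tfrac1{n+1},\quad s_n=t_n=t.
$$

All the hypotheses hold, and $C_0=\{0\}$. Since $W_nP_C(I-tA)=I$, we have $y_n=u_n=x_n$, and (1.5) reduces to

$$
x_{n+1}=\alpha_n+(1-\alpha_n)x_n.
$$

The choice $x_1=1$ gives $x_n=1$ for all $n$. $\square$

**Remark 3.4.** Requiring $\lambda_{n,i}<1$ would not repair either endpoint. For $t=0$, the example above has $T_1=I$, so the weights play no role. For the upper endpoint, take $H=C=\mathbb R$, $A=T_1=I$, and $(u,v,\mu)=(1,2,1)$, so that $\tau=2$. Let $s_n=t_n=2$, $\alpha_n=1/(n+3)$, and $b_n=1/(n+1)$, and keep the other data. Whatever the weights, (1.5) becomes

$$
x_{n+1}=\frac{1+(n+1)x_n}{n+3}.
$$

This has the constant solution $x_n=1/2$, although $C_0=\{0\}$.

Finally, the proof of Theorem 3.1 lets the step sizes approach or reach the endpoints, provided that the remaining contraction dominates $\alpha_n$.

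**Proposition 3.5.** *Theorem 3.1 remains true if conditions 1 and 2 are replaced by the following: $s_n,t_n\in[0,\tau]$, and the numbers*

$$
\delta_n=\max\{t_n(\tau-t_n),\ (1-b_n)s_n(\tau-s_n)\}
$$

*are positive and satisfy $\sum\delta_n=\infty$ and $\alpha_n/\delta_n\to0$.*

*Proof.* Choose $c>0$ with $2c\le\mu^2$ and $c\tau^2\le1$. Since $1-2z\le(1-z)^2$, Lemma 2.1 gives

$$
\|P_C(I-tA)x-p\|\le\big(1-ct(\tau-t)\big)\|x-p\|\qquad(x\in C,\ 0\le t\le\tau).
$$

In place of (3.1), we then have

$$
\|w_n-p\|\le\big(1-ct_n(\tau-t_n)\big)\big(1-c(1-b_n)s_n(\tau-s_n)\big)d_n\le(1-c\delta_n)d_n.
$$

So (3.3) holds with $\eta_n=(1-\beta)c\delta_n/2\in(0,1/8]$ in place of $\eta$. Because $\alpha_n/\eta_n\to0$, the same is true of (3.4) for each $\varepsilon\in(0,1)$ and all large $n$. Because $\sum\eta_n=\infty$, the products of the factors $1-\eta_n$ tend to zero. Hence $\limsup d_n\le\varepsilon$, and the proof ends as before. $\square$
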